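# Understanding the Half-Confidence Barrier in Score Distillation of Continuous Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang et al. (2026) contract text samples toward their mean and observe that a diffusion teacher's guidance weakens much faster than it does for images. We ask whether this guidance is only weak, or whether exact score distillation can point toward collapse. We show that it can, and identify the mechanism. For arbitrarily dependent tokens with a tail of rare alternatives, the exact teacher registers a soft token, to leading order, only through the excess of its probability over one half. The error per token has no explicit dependence on vocabulary size or sequence length. As a result, the collapsed generator is a near-minimizer of the distillation loss, and we compute the barrier between it and the data along the contraction path. Under Zipf's law with a large vocabulary, the response to a content fraction $\lambda$ tends to $(2\lambda-1)_+$, and the gradient favors collapse exactly for $\lambda<(\sqrt5-1)/2$. We also prove an exponential lower bound on the time that projected updates need to leave an under-confident initialization. Finally, reusing the generation noise with correlation $\kappa$ can lower the threshold to $(1-\kappa^2)/2$, and no generator lowers it further.

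## 1. Introduction

Score distillation trains a fast generator using the difference between teacher and student scores (Luo et al., 2023; Yin et al., 2024). In continuous diffusion language models such as FLM and LangFlow (Lee et al., 2026; Chen et al., 2026), the generator outputs soft tokens, and direct distillation can collapse to repetitive text.

Jiang et al. (2026) study this failure with an intervention. They replace a real sample $X$ by $(1-\lambda)\mathbb EX+\lambda X$ and measure how strongly the teacher restores its content. Image teachers respond roughly in proportion to $\lambda$, whereas language teachers barely respond at small $\lambda$. Their curvature identity shows that $\lambda=0$ is a local maximum of the loss along this path. This suggests that the update has the right direction and is merely small.

We ask what the loss looks like along the rest of the path. **Does exact score distillation restore contracted text at all?** For large vocabularies, the curvature at zero is a poor guide. Noise makes some rare token look convincing at every position, and a soft token must have probability above one half to outcompete it. The student's own score is adapted to the contracted samples and detects their content much earlier. In between, the student term removes content and the teacher does not oppose it.

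We make three contributions:

- We compute the teacher's noise-averaged log-density at every soft input, for dependent tokens, with an explicit error bound (Theorem 1).
- We derive the loss and the response along the whole contraction path from the ordinary denoising curve, with closed forms under Zipf's law (Theorems 2 and 3).
- We bound the time needed to cross the threshold and find its sharp value under noise-interpolated queries (Theorems 4 and 5).

## 2. Preliminaries

**Teachers and queries** We identify a sequence $x\in[V]^L$ with its one-hot array in $\mathbb R^{L\times V}$. Let $X$ have law $p$ and mean $\mu$, and put $\pi=\max_{i,v}\mu_{iv}$. Let $C$ be the probability simplex in $\mathbb R^V$. A *soft input* is a nonnegative array whose rows sum to at most one. We call its entries *confidences*.

We rescale queries to have unit noise and write $s\ge1$ for the signal amplitude. Let $Z$ be independent noise with standard Gaussian law $\gamma$, let $P_r=\mathrm{Law}(rX+Z)$, and put $P=P_s$. Define

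$$
K(y)=\log\frac{dP}{d\gamma}(y)=\log\sum_xp(x)e^{s\langle y,x\rangle-Ls^2/2},\qquad \Psi(M)=\mathbb E_Z K(sM+Z). \tag{1}
$$

Both functions are convex and nondecreasing in each coordinate. The exact denoiser is $m_P=\nabla K/s$. Hence $\nabla\Psi(M)=s^2\,\mathbb E\,m_P(sM+Z)$ is the teacher's contribution to the update of $M$.

The *denoising curve* is

$$
q(r)=\mathbb E\big\|\mathbb E[X\mid rX+Z]\big\|^2 .
$$

It is nondecreasing, and $1-q(r)/L$ is the optimal squared error per token. The I-MMSE identity $\frac{d}{dr}I(X;rX+Z)=r(L-q(r))$ (Guo et al., 2005) gives

$$
J(r):=D_{\rm KL}(P_r\|\gamma)=\int_0^r t\,q(t)\,dt. \tag{2}
$$

**Content contraction** Following Jiang et al. (2026), set $M_\lambda=(1-\lambda)\mu+\lambda X$ and $Q_\lambda=\mathrm{Law}(sM_\lambda+Z)$. The loss, response and normalized response are

$$
\mathcal L(\lambda)=D_{\rm KL}(Q_\lambda\|P),\qquad A_P(\lambda)=\mathbb E\langle X-\mu,m_P(sM_\lambda+Z)\rangle,\qquad R_P(\lambda)=\frac{A_P(\lambda)}{A_P(1)}.
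$$

Their alignment statistic has the sign of $-\mathcal L'(\lambda)$. For comparison, Gaussian data give $R_P(\lambda)=\lambda$ and a loss that decreases on $[0,1]$.

**Rare tokens** We say that $p$ satisfies the *tail condition* with parameter $\eta\in(0,1]$ if

$$
\sum_v\min\{p(v\mid x_{-i}),\,e^{-s^2/2}\}\ge\eta \tag{3}
$$

for every position $i$ and every context $x_{-i}$ of positive probability. Informally, every context leaves some probability for tokens too rare to decode at this noise level. Our error terms are

$$
\Delta=8s+2\log(1/\eta),\qquad \varepsilon=\frac{\Delta+2s}{s^2}+\pi .
$$

Losses have scale $s^2L$, so the results are informative when $\varepsilon$ is small. This allows $\eta$ to be as small as $e^{-o(s^2)}$.

**Proposition 1** (Scope of the tail condition)**.**

1. *Suppose $V\ge e^{s^2/2}$. Take any sequence law and resample each token uniformly, independently, with probability $\eta$. The resulting law satisfies (3).*
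2. *For i.i.d. tokens, let $\eta$ equal the left side of (3). Then*
$$\eta\ge e^{-s}\Big(1-\frac{q(s)}L-\frac16\Big),\qquad \frac{\Psi(0)}L\le-\frac{\log^2(1/\eta)}{2s^2}+2s .$$

Jiang et al. calibrate their teachers to a normalized denoising error near one half. For i.i.d. tokens with small $\pi$, that calibration alone gives $\Delta=O(s)$. Appendix A discusses earlier work, and Appendices B–F contain the proofs.

## 3. Understanding Teacher Guidance on Soft Tokens

### 3.1. A threshold at confidence one half

Define

$$
\Theta(M)=\log\sum_xp(x)\exp\Big\{s^2\sum_{i=1}^L\big(M_{i,x_i}-\tfrac12\big)_+\Big\}. \tag{4}
$$

**Theorem 1** (Threshold law)**.** *Under (3), every soft input satisfies*

$$
\Theta(M)-\Delta L\;\le\;\Psi(M)\;\le\;\Theta(M)+4sL .
$$

*The upper bound holds without (3).*

Thus averaging over the query noise acts like a rectifier with threshold $1/2$. A context can make a token almost certain and still not reward it, to leading order, below this threshold. Since $\Theta(0)=0$, Proposition 1 gives a converse for i.i.d. tokens: as $s\to\infty$, the law holds with error $o(s^2L)$ if and only if $\log(1/\eta)=o(s^2)$.

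> **Finding 1: The teacher ignores confidence below one half.** To leading order, each position contributes through at most one token, and only through that token's excess confidence.

### 3.2. From the threshold to a loss barrier

Write $\lambda^\flat=\sqrt{(2\lambda-1)_+}$. Let $\bar q(\lambda)=q(\lambda^\flat s)$ for $\lambda>1/2$, and $\bar q(\lambda)=0$ otherwise.

**Theorem 2** (The contraction path)**.** *Under (3), for $0\le\lambda\le1$,*

$$
\Big|\mathcal L(\lambda)-\int_{\lambda^\flat s}^{\lambda s}r\,q(r)\,dr\Big|\le\varepsilon s^2L. \tag{5}
$$

*For $0<\delta\le\lambda\le1-\delta$,*

$$
\bar q(\lambda-\delta)-\frac{2\varepsilon L}\delta\le A_P(\lambda)\le\bar q(\lambda+\delta)+\frac{2\varepsilon L}\delta . \tag{6}
$$

*For $0<\delta\le\lambda\le\frac12-\delta$,*

$$
\mathcal L'(\lambda)\ge s^2\Big(\lambda q(\lambda s)-\frac{3\varepsilon L}{\delta}\Big). \tag{7}
$$

The student score sees the content at signal-to-noise ratio $\lambda^2s^2$. The teacher behaves as if the ratio were $(2\lambda-1)_+s^2$. These agree only at $\lambda=1$ and $\lambda=0$, so the integral in (5) vanishes both at the data and at collapse.

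Now let $\varepsilon\to0$. Suppose that, for some fixed $\lambda\in(0,1/2)$, the decodable fraction $q(\lambda s)/L$ stays bounded away from zero. Then $\mathcal L(0)=o(s^2L)$, while $\mathcal L(\lambda)$ has order $s^2L$. By (7), the alignment at $\lambda$ is eventually negative, even though both scores are exact.

Appendix D.3 extends Theorem 1 and (5) to nearly orthogonal token embeddings.

### 3.3. Closed forms under Zipf's law

The *Zipf model* has i.i.d. tokens with $p_v=1/(vH_V)$, where $H_V=\sum_{v\le V}1/v$. We set $s^2=2\theta\log V$ with $\theta>0$ fixed and let $V\to\infty$. The length $L$ is arbitrary. Put $c_\theta=(\sqrt\theta-1)_+^2$.

**Theorem 3** (Zipf limit)**.** *For $0\le\lambda\le1$,*

$$
\frac{q(\lambda s)}L\to\min\{\theta\lambda^2,1\},\qquad \frac{A_P(\lambda)}L\to\min\big\{(\theta(2\lambda-1)+c_\theta)_+,\,1\big\}. \tag{8}
$$

*If $\theta\le1$, the normalized denoising error tends to $1-\theta$, and*

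$$
R_P(\lambda)\to(2\lambda-1)_+,\qquad
\frac{\mathcal L(\lambda)}{s^2L}\to\frac\theta4\big(\lambda^4-(2\lambda-1)_+^2\big),\qquad
\frac{\mathcal L'(\lambda)}{s^2L}\to\theta\big(\lambda^3-(2\lambda-1)_+\big). \tag{9}
$$

*The last limit is positive on $(0,\lambda_*)$ and negative on $(\lambda_*,1)$, where $\lambda_*=(\sqrt5-1)/2$.*

The shape in (9) does not depend on $\theta$, so reweighting finitely many such noise levels cannot move the barrier. At lower noise, $\theta>1$, the response vanishes and the loss increases on $0<\lambda<\frac12-\frac{c_\theta}{2\theta}$. This interval is nonempty for every $\theta$.

> **Finding 2: Exact distillation can favor collapse.** In the Zipf limit at any nontrivial denoising error, descent along the contraction path restores the samples only if about 62% of their content is already present.

## 4. Consequences for Training

### 4.1. Leaving an under-confident initialization

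A barrier on one path leaves open the possibility of a detour. We therefore consider updates that move a generated output freely in $C^L$:

$$
M^{k+1}=\Pi\Big(M^k+h_k\big[m_P(sM^k+Z^k)-c^k\big]\Big). \tag{10}
$$

Here $\Pi$ is Euclidean projection onto $C^L$, the noise $Z^k$ is fresh, and the steps $h_k\ge0$ are deterministic. The auxiliary prediction $c^k\in C^L$ may depend arbitrarily on the past and on $Z^k$. With the exact student denoiser, (10) is projected stochastic score distillation for a generator whose outputs are free parameters.

**Theorem 4** (Slow escape)**.** *Assume (3). Let $0<b\le\frac12-\Delta/s^2$ and $t=s(\frac12-b-\Delta/s^2)$. For every soft input with $M_{iv}\le b$,*

$$
\mathbb E\,m_P(sM+Z)_{iv}\le2e^{-t^2/2}. \tag{11}
$$

*Let $0<u\le b/3$. Suppose that all $h_k\le u$ and that row $i$ of $M^0\in C^L$ has entries at most $b-u$. Then*

$$
\Pr\Big(\max_{k\le n}\max_vM^k_{iv}>b\Big)\le\frac{2e^{-t^2/2}}{u^2}\sum_{k<n}h_k . \tag{12}
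$$

Suppose $\Delta=o(s^2)$ and the steps are uniformly $o(1)$. To move a position from confidence $b_0<1/2$ to confidence $1/2$ with nonvanishing probability, the steps must then sum to at least

$$\exp\{(\tfrac12-b_0)^2s^2/2-o(s^2)\}.$$

Starting from $\mu$ in the Zipf model with $\theta\le1$, this is $V^{\theta/4-o(1)}$. The bound holds for every categorical auxiliary model, whatever happens at the other positions.

### 4.2. Noise-interpolated perturbations

Jiang et al. reuse the generation noise $U\sim\gamma$ in the query:

$$
Y=sM+\kappa U+\sqrt\beta\,\xi,\qquad\beta=1-\kappa^2,\quad 0\le\kappa<1 .
$$

We allow any joint law of $M\in C^L$ and $U$, with $\xi\sim\gamma$ independent of both. Let $Q=\mathrm{Law}(Y)$.

**Theorem 5** (Sharp threshold under noise reuse)**.** *Assume (3). If all entries of $M$ are almost surely at most $\beta/2$, then*

$$
\big|D_{\rm KL}(Q\|P)-D_{\rm KL}(Q\|\gamma)\big|\le\Delta L. \tag{13}
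$$

*If they are at most $\beta/(2+2\delta)$ for some $\delta\in(0,1]$, then*

$$
\mathbb E\langle M,m_P(Y)\rangle\le\frac{2\Delta L}{\delta s^2}. \tag{14}
$$

*Conversely, consider the Zipf model with $\theta\le1$, and fix $\kappa$ and $\lambda\in(\beta/2,1]$. There is a deterministic generator $M(U)$ with entries at most $\lambda+o(1)$ for which the left sides of (13) and (14) have orders $s^2L$ and $L$.*

By (13), distilling an under-confident generator toward the teacher is, to leading order, the same as distilling it toward pure noise. The two remedies of Jiang et al. act on this obstacle in different ways. Paired initialization can raise confidence above the threshold, while noise interpolation lowers the threshold itself.

## 5. Comparison with Reported Measurements

We ran no experiments. Table 1 compares our limits with the measurements of Jiang et al. (2026, Section 3.2). The language values at $\lambda=0.6$ are computed from their reported growth factors.

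**Table 1 | Normalized teacher response.**

| Source | $R(0.1)$ | $R(0.6)$ |
|---|---|---|
| Gaussian data, exact | 0.100 | 0.60 |
| EDM / DiT, reported | 0.094 / 0.068 | — |
| Zipf limit, Theorem 3 | 0 | 0.20 |
| LangFlow / FLM, reported | 0.018 / 0.0015 | 0.30 / 0.29 |

Their FLM condition has $s=3.24$ and $V=50{,}257$, so $\theta\approx0.48$. Theorem 3 then suggests a normalized error of $0.52$, against the reported $0.483$ and $0.500$.

This agreement is only suggestive. Our error bounds are vacuous at $s=3.24$, and the measured teachers are trained networks. Their alignment estimates at $\lambda=0.1$ are small but positive. The sign reversal is therefore an asymptotic result that those measurements do not exhibit.

## 6. Discussion

Weak guidance on averaged text does not require a badly trained teacher. It arises for the exact teacher because rare tokens compete with the soft input. The same competition makes collapse nearly optimal and can reverse the complete distillation update.

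Two questions remain. Theorem 4 treats freely movable outputs and independent queries, so it does not cover shared neural parameters or the dynamics under noise reuse. We also do not determine the vocabulary size and noise level at which the reversal first appears for real text.

## AI use statement

This paper was written by an AI system. The proofs have not been machine-checked.

## A. Related Work

### A.1. Continuous language diffusion and distillation

The contraction path, the response, the alignment and the noise-interpolated query are due to Jiang et al. (2026). Their analysis of the path gives a derivative identity and the curvature at collapse. Le Van Kiem et al. (2026) also distill with simplex-valued outputs. Davis et al. (2026) study the degeneracy of one-hot denoisers, and Chen and Wang (2026) study critical windows in sampling. We know of no earlier derivation of the threshold law, the barrier, or the threshold under noise reuse.

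### A.2. Gaussian partition functions

For one position, (1) is a weighted random energy model (Derrida, 1981). Comparing a planted term with such a background is an established method. It has been used for mismatched estimation (Huleihel and Merhav, 2014), memory retrieval (Lucibello and Mézard, 2024), and memorization in diffusion (Biroli et al., 2024). Our single-position calculations use this idea. Bolthausen and Kistler (2006) treat models with a fixed number of components. Theorem 1 allows arbitrary length, dependent weights and arbitrary soft inputs.

Liu (2026), Zadik (2026) and arXiv:2612.49174 compare general Gaussian suprema or their entropic versions with information integrals, up to multiplicative constants. Such bounds do not locate our threshold, because it is decided after a term $Ls^2/2$ cancels. The lower bound in Lemma 3 is a planting argument in the spirit of Mossel et al. (2025).

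## B. The Rare-Token Background

Throughout the appendices, $\ell=\log(1/\eta)$, and $g$ is a standard normal variable with density $\phi$ and distribution function $\Phi$. We use $\mathbb Eg_+<0.4$.

The map $w\mapsto\sum_v\min\{w_v,e^{-s^2/2}\}$ is concave. Hence (3) is inherited by all mixtures of the laws $p(\cdot\mid x_{-i})$. These include the law of token $i$ given any subset of the other tokens, and its posterior given noisy observations of the other rows.

### B.1. One position

**Lemma 1.** *Let $w$ be a probability vector with $\sum_v\min\{w_v,e^{-s^2/2}\}\ge\eta$, and let $B=\log\sum_vw_ve^{sZ_v-s^2/2}$. Then*

$$\Pr(B<-5s-2\ell)\le e^{-s^2/8},\qquad\mathbb EB\ge-7s-2\ell .$$

*Proof.* Jensen's inequality gives

$$B\ge s\langle w,Z\rangle-s^2/2, \tag{15}$$

where $\langle w,Z\rangle$ is centered Gaussian with variance at most one. If $s^2<4s+2\ell$, the event in question implies $\langle w,Z\rangle<-s/2$, which has probability at most $e^{-s^2/8}$.

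Otherwise put $z=\sqrt{s^2-4s-2\ell}-1$ and

$$N=\sum_v\min\{e^{s^2/2}w_v,1\}\,\mathbf 1\{Z_v\ge z\}.$$

Since $1-\Phi(z)\ge\phi(z+1)$ for $z\ge-1$,

$$\mathbb EN\ge\eta e^{s^2/2}\phi(z+1)=\frac{e^{2s}}{\sqrt{2\pi}}\ge2+\frac{s^2}4 .$$

The summands of $N$ are independent and lie in $[0,1]$, where $e^{-a}\le1-a/2$. Therefore

$$\Pr(N<1)\le e\,\mathbb Ee^{-N}\le e^{1-\mathbb EN/2}\le e^{-s^2/8}.$$

On $\{N\ge1\}$ we have $B\ge sz-s^2\ge-5s-2\ell$, because $s\sqrt{s^2-a}\ge s^2-a$ for $0\le a\le s^2$. This proves the first claim.

Using (15) on the exceptional event gives

$$\mathbb EB\ge-5s-2\ell-0.4s-\tfrac{s^2}2e^{-s^2/8}.$$

The last term has magnitude at most $4/e<1.6s$. ∎

### B.2. Proof of Proposition 1

In part 1, every conditional probability is at least $\eta/V$, and $\eta/V\le e^{-s^2/2}$. Summing over $v$ gives (3).

For part 2, take $L=1$. The optimal error is $\mathbb E[1-m_P(sX+Z)_X]\le\mathbb E\min\{1,O\}$, where

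$$O=\frac{\sum_{v\ne X}p_ve^{sZ_v}}{p_Xe^{s^2+sZ_X}}$$

is the posterior odds against the true token. Jensen's inequality over $(Z_v)_{v\ne X}$ gives

$$1-q(s)\le\mathbb E\sum_v\min\{p_v,e^{-s^2/2-sg}\}\le\Pr(g<-1)+e^s\eta\le\tfrac16+e^s\eta .$$

For the second inequality, write $B_T=\log\sum_{v\in T}p_ve^{sZ_v-s^2/2}$. If $1\le|T|\le e^{s_0^2/2}$ and $0\le s_0\le s$, then $\mathbb E\max_{v\in T}Z_v\le s_0$. Consequently

$$
\mathbb EB_T\le(s-s_0)\,\mathbb E\max_{v\in T}Z_v+\mathbb E\log\sum_{v\in T}p_ve^{s_0Z_v}-\frac{s^2}2\le-\frac{(s-s_0)^2}2. \tag{16}
$$

Take $T=\{v:p_v>e^{-s^2/2}\}$, so $|T|\le\eta e^{s^2/2}$. Since $\eta\ge e^{-s^2/2}$, we may use $s_0^2=s^2-2\ell$. Then $s-s_0\ge\ell/s$ and $\mathbb EB_T\le-\ell^2/(2s^2)$. The complement of $T$ has mass at most $\eta$, so $\mathbb EB_{T^c}\le-\ell\le-\ell^2/(2s^2)$.

If either set is empty, we are done. Otherwise both variables are $s$-Lipschitz in $Z$ and have variance at most $s^2$ by the Gaussian Poincaré inequality. Their expected maximum thus exceeds the larger mean by at most $s$. Finally, $K(Z)\le\max\{B_T,B_{T^c}\}+\log2$. ∎

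## C. Proof of the Threshold Law

### C.1. Upper bound

The following form also covers noise reuse.

**Lemma 2.** *Let $w$ be nonnegative weights on $[V]^L$, not all zero. Let $0<\beta\le1$ and $\sigma=s\sqrt\beta$, and let $M\ge0$ have row sums at most two. Then*

$$
\mathbb E_\xi\log\sum_xw(x)e^{s^2\langle M,x\rangle+\sigma\langle\xi,x\rangle-L\sigma^2/2}\le\log\sum_xw(x)e^{s^2\sum_i(M_{i,x_i}-\beta/2)_+}+4sL .
$$

*Proof.* Call $(i,v)$ *light* if $M_{iv}\le1/s$, and *heavy* otherwise. By Jensen's inequality, move the expectation over all light noise coordinates inside the logarithm. Each light factor becomes $e^{s^2M_{iv}}\le e^s$.

Row $i$ has at most $2s$ heavy entries. Split them into the set $H_i$ with $M_{iv}\le\beta/4$ and the remaining set $H_i'$, so that $|H_i'|\le8/\beta$. The exponent of an entry in $H_i$ is at most

$$\sigma\xi_{iv}-\sigma^2/4\le(\xi_{iv})_+^2 .$$

The exponent of an entry in $H_i'$ is at most $s^2(M_{iv}-\beta/2)_++\sigma(\xi_{iv})_+$. Thus every exponent in row $i$ is at most $s^2(M_{iv}-\beta/2)_++E_i$, where

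$$
E_i=s+\sum_{v\in H_i}(\xi_{iv})_+^2+\sigma\Big(\sum_{v\in H_i'}(\xi_{iv})_+^2\Big)^{1/2}.
$$

This quantity does not depend on the token chosen, so it factors out of the sum. Its mean is at most $s+s+\sigma\sqrt{4/\beta}=4s$. ∎

Taking $w=p$ and $\beta=1$ gives the upper bound of Theorem 1.

### C.2. Lower bound

Let $I$ be the set of rows of $M$ containing an entry above $1/2$. For $i\in I$ that entry is unique. Call its token $a_i$ and put $b_i=s^2(M_{i,a_i}-\frac12)$. Grouping sequences by where they agree with $a$ gives

$$e^{\Theta(M)}\le\sum_{S\subseteq I}p(a_S)\,e^{\sum_{i\in S}b_i},$$

where $p(a_S)$ is a marginal probability. Fix a set $S$ with the largest term. Then

$$\log p(a_S)+\sum_{i\in S}b_i\ge\Theta(M)-L\log2. \tag{17}$$

In (1), keep only sequences with $x_S=a_S$, and replace the rows of $M$ outside $S$ by zero. This gives

$$
\Psi(M)\ge\log p(a_S)+\sum_{i\in S}b_i+\mathbb E\log W,\qquad W=\sum_{x_{S^c}}p(x_{S^c}\mid a_S)\prod_{i\notin S}e^{sZ_{i,x_i}-s^2/2}. \tag{18}
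$$

Given $Z$, sample the tokens outside $S$ from left to right as follows. Let $w_i$ be the conditional law under $p$ of token $i$, given $a_S$ and the tokens already sampled. Put $B_i=\log\sum_vw_i(v)e^{sZ_{iv}-s^2/2}$, and choose $v$ with probability $w_i(v)e^{sZ_{iv}-s^2/2-B_i}$.

Multiplying these probabilities shows that $W=\mathbb E[\exp\sum_{i\notin S}B_i\mid Z]$. Hence $\mathbb E\log W\ge\sum_{i\notin S}\mathbb EB_i$. The vector $w_i$ depends only on earlier rows of $Z$ and earlier sampling randomness, so it is independent of row $i$. It also inherits (3). Lemma 1 gives $\mathbb EB_i\ge-7s-2\ell$. Combining this with (17), (18) and $\log2\le s$ proves the lower bound. ∎

## D. The Contraction Path

### D.1. Uncontracted samples

**Lemma 3.** *Let $F(r)=\mathbb E_X\log\sum_xp(x)e^{r^2\langle X,x\rangle/2}$. For every law $p$ and every $r\ge0$,*

$$|J(r)-F(r)|\le L(1.4+0.4r).$$

*Proof.* Put $Y=rX+Z$ and $g_i=Z_{i,X_i}$. Let $K_r$ be the function in (1) at amplitude $r$, so that $J(r)=\mathbb EK_r(Y)$. Jensen's inequality over all noise coordinates other than the $g_i$ gives

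$$J(r)\le\mathbb E\log\sum_xp(x)\prod_{i:x_i=X_i}e^{r^2/2+rg_i}\le F(r)+0.4rL.$$

Conversely, restricting the sum to $x_S=X_S$ gives

$$e^{K_r(Y)}\ge p(X_S)\,e^{\sum_{i\in S}(r^2/2+rg_i)}\Lambda_S .$$

Here $\Lambda_S$ is the conditional density of $Y_{S^c}$ given $X_S$, relative to the standard Gaussian, evaluated at $Y_{S^c}$. This density is positive, so $\mathbb E\Lambda_S^{-1}=1$. Taking the best $S$ yields

$$K_r(Y)\ge\max_S\Big\{\log p(X_S)+\frac{r^2|S|}2\Big\}-r\sum_i(-g_i)_+-\log\sum_S\Lambda_S^{-1}.$$

As in (17), the maximum has mean at least $F(r)-L\log2$. The last logarithm has mean at most $L\log2$ by Jensen's inequality. ∎

### D.2. Proof of Theorem 2

Let $\psi(\lambda)=\mathbb E\Psi(M_\lambda)$. This function is convex, and $\psi'=s^2A_P$. For bounded $W$ independent of $Z$,

$$D_{\rm KL}(\mathrm{Law}(W+Z)\|\gamma)=\tfrac12\mathbb E\|W\|^2-I(W;W+Z).$$

Apply this to $sM_\lambda$ and $\lambda sX$, which differ by a constant. We obtain the exact identities

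$$
\begin{aligned}
\mathcal L(\lambda)&=J(\lambda s)+\tfrac{s^2}2(1-\lambda^2)\|\mu\|^2-\psi(\lambda),\\
\mathcal L'(\lambda)&=s^2\big[\lambda q(\lambda s)-\lambda\|\mu\|^2-A_P(\lambda)\big].
\end{aligned} \tag{19}
$$

We have $\|\mu\|^2\le\pi L$ and $0\le\Psi(M_\lambda)-\Psi(\lambda X)\le s^2\pi L$. Moreover, $\mathbb E\Theta(\lambda X)=F(\lambda^\flat s)$. Theorem 1 and Lemma 3 therefore give

$$
-(\Delta+2s)L\le\psi(\lambda)-J(\lambda^\flat s)\le(6s+s^2\pi)L. \tag{20}
$$

Equations (2), (19) and (20) prove (5).

The function $\lambda\mapsto J(\lambda^\flat s)$ is the integral of the nondecreasing function $s^2\bar q$. By (20), it is within $\varepsilon s^2L$ of $\psi$. Convexity places $\psi'(\lambda)$ between the backward and forward difference quotients of step $\delta$, which proves (6). If $\lambda+\delta\le1/2$, then $A_P(\lambda)\le2\varepsilon L/\delta$. Substituting into (19) proves (7). ∎

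### D.3. Embedded tokens

**Proposition 2.** *Represent tokens by unit vectors $e_v$ with $|\langle e_v,e_w\rangle|\le\rho$ for $v\ne w$, and soft inputs by $\sum_vM_{iv}e_v$. The corresponding function $\Psi_E$ satisfies $|\Psi_E-\Psi|\le\frac32\rho s^2L$. Under (3), equation (5) holds for the embedded model and its own denoising curve, with $\varepsilon+4\rho$ in place of $\varepsilon$.*

*Proof.* The deterministic part of each exponent in $\Psi$ changes by at most $\rho s^2L$. The Gaussian parts have equal variances, and their covariances differ by at most $\rho s^2L$.

We use Gaussian interpolation (Talagrand, 2011, Section 1.3). For two centered Gaussian vectors with equal coordinate variances and any fixed weights, the values of $\mathbb E\log\sum_xw(x)e^{G_x}$ differ by at most half the largest covariance difference. This proves the first claim, at any amplitude.

Taking $M=X$ gives $|J_E(r)-J(r)|\le\frac32\rho r^2L$. So (20) holds for the embedded model with additional error $3\rho s^2L$. Identities (2) and (19) remain valid, and the embedded mean has squared norm at most $(\pi+\rho)L$. ∎

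## E. Training Bounds

### E.1. Proof of Theorem 4

Let $Y=sM+Z$, and let $w$ be the teacher's posterior for token $i$ given the other rows of $Y$. It inherits (3) and is independent of row $i$ of $Z$. Define $B$ from $w$ and this row as in Lemma 1. Since $M\ge0$,

$$m_P(Y)_{iv}=\frac{w_ve^{sY_{iv}}}{\sum_{v'}w_{v'}e^{sY_{iv'}}}\le\min\{1,e^{s^2b+sZ_{iv}-s^2/2-B}\}.$$

On $\{B\ge-\Delta\}$ this is at most $\min\{1,e^{s(Z_{iv}-t)}\}\le e^{t(Z_{iv}-t)}$, because $0\le t\le s/2$. Lemma 1 now bounds the mean by $e^{-t^2/2}+e^{-s^2/8}\le2e^{-t^2/2}$. This proves (11).

Each row $z$ of the argument of $\Pi$ in (10) sums to one. Its projection has entries $(z_v-\vartheta)_+$, and $\vartheta\ge0$ because $\sum_v(z_v)_+\ge1$. Since $c^k\ge0$,

$$M^{k+1}_{iv}\le M^k_{iv}+h_k\,m_P(sM^k+Z^k)_{iv}.$$

Let $W_k=\sum_v(M^k_{iv}-b+u)_+$, so $W_0=0$. Let $k_*$ be the first time that an entry of row $i$ exceeds $b$. Only entries with $M^k_{iv}>b-2u\ge u$ can contribute to $W_{k+1}$, and there are at most $1/u$ of them. For $k<k_*$, (11) bounds the conditional mean of $W_{k+1}-W_k$ by $2h_ke^{-t^2/2}/u$. Hence

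$$\mathbb EW_{n\wedge k_*}\le\frac{2e^{-t^2/2}}u\sum_{k<n}h_k .$$

On $\{k_*\le n\}$ we have $W_{k_*}>u$. Markov's inequality gives (12). ∎

The escape estimate following Theorem 4 uses $u=\max\{1/s,\sup_kh_k\}$ and $b=b_0+3u$.

### E.2. Proof of the bounds in Theorem 5

The array $\zeta=\kappa U+\sqrt\beta\xi$ is standard Gaussian. Define $f(a)=\mathbb EK(asM+\zeta)$. This function is convex, and

$$f(1)=D_{\rm KL}(Q\|\gamma)-D_{\rm KL}(Q\|P),\qquad f'(1)=s^2\,\mathbb E\langle M,m_P(Y)\rangle .$$

Monotonicity of $K$ and Theorem 1 give $f(a)\ge\Psi(0)\ge-\Delta L$ for $a\ge0$.

Suppose that $0\le a\le2$ and all entries of $aM$ are at most $\beta/2$. Condition on $(M,U)$ and apply Lemma 2 to $aM$ with

$$w(x)=p(x)e^{s\kappa\langle U,x\rangle-L\kappa^2s^2/2}.$$

These weights have expected sum one, so

$$f(a)\le\mathbb E\log\sum_xw(x)+4sL\le4sL.$$

Taking $a=1$ proves (13). Taking $a=1+\delta$ and using $f'(1)\le(f(1+\delta)-f(1))/\delta$ proves (14). ∎

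## F. The Zipf Model

All unnormalized quantities below add over positions, so take $L=1$. We have $\pi=1/H_V\to0$. The variables $\omega_V=\log(1/p_X)/\log V$ are bounded and converge in law to $\omega\sim\mathrm{Unif}[0,1]$, since $H_{\lfloor V^a\rfloor}/H_V\to a$.

### F.1. The background and one planted token

We first show that

$$K(Z)/\log V\to-c_\theta\quad\text{in }L^1. \tag{21}$$

Since $\operatorname{Var}K(Z)\le s^2$, it suffices to compute the mean.

- For $\theta\le1$, condition (3) holds with $\eta=1/H_V$. Lemma 1 and Jensen's inequality give $-o(\log V)\le\mathbb EK(Z)\le0$.
- For $\theta>1$, (16) with $s_0=\sqrt{2\log V}$ gives the upper bound. The lower bound follows from $K(Z)\ge s\max_vZ_v-s^2/2-\log(VH_V)$ and $\mathbb E\max_vZ_v\sim\sqrt{2\log V}$.

Now let $\zeta$ be standard Gaussian with arbitrary dependence on $X$, and fix $\lambda\ge0$. Separating the term of the true token gives

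$$
\Big|K(sM_\lambda+\zeta)-\max\big\{K(\zeta),\ \log p_X+s^2(\lambda-\tfrac12)+s\zeta_X\big\}\Big|\le\log2+|1-\lambda|s^2\pi=o(\log V). \tag{22}
$$

### F.2. Proof of Theorem 3

Here $F(r)=\mathbb E\log(1-p_X+p_Xe^{r^2/2})$. Lemma 3, together with (21) and (22) for independent noise, gives for all $\lambda\ge0$

$$
\frac{J(\lambda s)}{\log V}\to\mathbb E(\theta\lambda^2-\omega)_+,\qquad
\frac{\psi(\lambda)}{\log V}\to\mathbb E\max\{-c_\theta,\ \theta(2\lambda-1)-\omega\}.
$$

The left sides are convex in $\lambda$, and the limits are differentiable. Their derivatives therefore converge at every $\lambda>0$, including $\lambda=1$. The derivatives on the left are $2\theta\lambda q(\lambda s)$ and $2\theta A_P(\lambda)$. This proves (8), the case $\lambda=0$ being immediate.

For $\theta\le1$, the two limits equal $\theta^2\lambda^4/2$ and $\theta^2(2\lambda-1)_+^2/2$. The normalized error is $(1-q(s))/(1-\|\mu\|^2)\to1-\theta$. Equation (9) follows from (8) and (19). The sign statement follows from

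$$\lambda^3-2\lambda+1=(\lambda-1)(\lambda^2+\lambda-1).\qquad∎$$

### F.3. Sharpness in Theorem 5

At each position, generate a token by the standard exponential race

$$X(U)=\arg\min_v\frac{-\log\Phi(U_v)}{p_v},$$

and output $M=(1-\lambda)\mu+\lambda X(U)$. Its entries are at most $\lambda+\pi$. The token has law $p$, and the minimum $\mathcal E$ is a unit exponential variable. Thus $1-\Phi(U_X)=1-e^{-p_X\mathcal E}$.

Since $p_X\le\pi\to0$ and $-\log(1-\Phi(z))\sim z^2/2$ as $z\to\infty$,

$$\frac{U_X}{\sqrt{2\log V}}-\sqrt{\omega_V}\to0$$

in probability. The convergence also holds in $L^1$, because $\mathbb E\max_vU_v^2=O(\log V)$. The fresh coordinate $\xi_X$ is standard normal.

Apply (21) and (22) with $\zeta=\kappa U+\sqrt\beta\xi$ and $c_\theta=0$. For the function $f$ of Appendix E.2,

$$
\frac{f(1)}{\log V}\to\mathbb E\big(\theta(2\lambda-1)+2\kappa\sqrt{\theta\omega}-\omega\big)_+
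=\mathbb E\Big(\theta(2\lambda-\beta)-\big(\sqrt\omega-\kappa\sqrt\theta\big)^2\Big)_+ .
$$

Because $\kappa^2\theta\in[0,1)$, this limit is positive exactly when $\lambda>\beta/2$. In that case $f(1)$ has order $s^2$. Also $s^2\ge f'(1)\ge f(1)-f(0)\ge f(1)$, by convexity and $f(0)\le0$. Summing over positions gives both claimed orders. ∎
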